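\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newcommand{\Q}{\mathsf Q}
\newcommand{\R}{\mathsf R}
\newcommand{\D}{\mathsf D}
\newcommand{\Cc}{\mathcal C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\zone}{\{0,1\}}
\newcommand{\adeg}{\widetilde{\deg}}
\newcommand{\Adv}{\mathrm{Adv}^{+}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Optimal Separations between Polynomial Degree and\\ Quantum Query Complexity for Exact Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate degree $d$ of a concept class $\Cc\subseteq\zone^N$ is the least degree of polynomials that behave like the output probabilities of a learner for $\Cc$. It is at most twice the quantum membership-query complexity $\Q(\Cc)$. We show that the cubic classical simulations of quantum learners, recently proved tight by Arunachalam, Gilani and Mande, remain true with $d$ in place of $\Q(\Cc)$, and that
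\[
\Q(\Cc)=O\!\left(\frac{d^2\log N}{\log 2d}\right).
\]
Our main result is a matching quantum lower bound. For an absolute constant $K$ and all $q\ge2$ and $q^K\le N\le2^q$, we construct a class with $d=\Theta(q)$ and $\Q(\Cc)=\Theta(q^2\log N/\log q)$. Its positive-weight adversary bound is also $O(q)$, so the polynomial, positive adversary and counting methods are all quadratically loose on the same class. The main tool is a lemma showing that $2k$-wise independence fools $\Omega(k\sqrt\ell)$ quantum equality queries to a function with $\ell$ possible values.
\end{abstract}

\setcounter{tocdepth}{2}
{\footnotesize\tableofcontents}

\section{Introduction}

In exact learning with membership queries, also called oracle identification, a learner knows a class $\Cc\subseteq\zone^N$ and must name an unknown $c\in\Cc$ by querying its bits. Let $\D(\Cc)$, $\R(\Cc)$ and $\Q(\Cc)$ be the numbers of deterministic, randomized and quantum queries required, the last two with error $1/3$. Throughout, $N\ge2$, $|\Cc|\ge2$, and logarithms are binary. Quantum speedups in this model are at most cubic, up to a factor $\log N$.

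\begin{theorem}[\cite{SG,ACLPW}]\label{thm:old}
Every $\Cc\subseteq\zone^N$ satisfies $\D(\Cc)=O(\Q(\Cc)^3\log N)$ and $\R(\Cc)=O(\Q(\Cc)^3\log N/\log 2\Q(\Cc))$.
\end{theorem}

Arunachalam, Gilani and Mande~\cite{AGM} recently constructed classes attaining both bounds. So the conclusions of Theorem~\ref{thm:old} cannot be improved in general. One can still try to weaken its hypothesis, by asking only for polynomials that look like the output probabilities of a quantum learner.

\begin{defi}\label{def:deg}
The \emph{approximate degree} $\adeg(\Cc)$ is the least $d$ for which there are real polynomials $(p_c)_{c\in\Cc}$ of degree at most $d$ with
\[
p_c(z)\ge0\ \text{ and }\ \sum_{c\in\Cc}p_c(z)\le1\quad\text{for all }z\in\zone^N,
\qquad p_c(c)\ge2/3\quad\text{for all }c\in\Cc.
\]
\end{defi}

The polynomial method~\cite{BBCMW} gives $\adeg(\Cc)\le2\Q(\Cc)$. For Boolean functions, the loss in the corresponding inequality is well understood. Ambainis~\cite{Amb} showed that it can be polynomial. For total functions the optimal exponent is four~\cite{ABK,ABKRT}, and for partial functions the gap can be exponential~\cite{AB}. These results do not give separations for learning, because there the polynomials have to recover the entire input. For point functions, for parities, and for both cubic examples of~\cite{AGM}, the degree is $\Theta(\Q(\Cc))$. We are not aware of any previous superlinear separation for an identification problem.

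\begin{center}
\fbox{\emph{How much harder than its approximate degree can quantum exact learning be?}}
\end{center}

\paragraph{Main results.}
We show that the answer is quadratic, and we determine the logarithmic factors as well. First, Theorem~\ref{thm:old} does hold under the weaker hypothesis, and it has a quantum counterpart.

\begin{theorem}\label{thm:upper}
Let $\Cc\subseteq\zone^N$ and $d=\adeg(\Cc)$. Then
\[
\D(\Cc)=O(d^3\log N),\qquad
\R(\Cc)=O\!\left(\frac{d^3\log N}{\log2d}\right),\qquad
\Q(\Cc)=O\!\left(\frac{d^2\log N}{\log2d}\right).
\]
\end{theorem}

The first two bounds are attained by the classes of~\cite{AGM}. Our main theorem shows that the third is attained too. Write $\Adv(\Cc)$ for the positive-weight adversary bound of identifying a concept in $\Cc$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for all integers $q\ge2$ and $N\ge q^K$, some $\Cc\subseteq\zone^N$ satisfies
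\[
\adeg(\Cc)=\Theta(q),\qquad \Adv(\Cc)=O(q),\qquad
\Q(\Cc)=\Omega\!\left(\frac{q^2\log N}{\log q+\log\log N}\right).
\]
If also $N\le2^q$, this class has $\Q(\Cc)=\Theta(q^2\log N/\log q)$ and $\R(\Cc)=\Theta(q^3\log N/\log q)$.
\end{theorem}

The polynomials we construct are exact, in that $p_c(c)=1$. When $\log N$ is superpolynomial in $q$, a factor $\log\log N/\log q$ remains between our upper and lower bounds on $\Q$.

Theorem~\ref{thm:main} also limits the lower-bound tools of~\cite[Section~4]{AGM}. Their Booleanization theorem says that the general adversary bound of some Boolean decision about the concept is $\Omega(\Q(\Cc))$. This cannot be strengthened to positive weights, to polynomials, or to the better of the two: on our class both measures are $O(q)$ for every decision. Their fractional splitting bound and the counting bound $\log|\Cc|/\log N$ are $O(q)$ as well.

\subsection{The separation}

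\subsubsection{High-level overview}

We use the layout of the randomized separation in~\cite{AGM}. A concept has many blocks, each containing one marked coordinate. The marks are generated by a low-degree polynomial $P$ and conceal a slope $s$. The slope addresses a cheat sheet~\cite{ABK} that holds the coefficients of $P$.

In~\cite{AGM}, a quantum learner finds $s$ by Fourier sampling. We need a slope that polynomials can read and quantum algorithms cannot. We let each mark carry a sign, group the blocks into triples according to $s$, and prescribe the product of the signs in every triple. Such systems, with random right-hand sides, were used by Ambainis and Belovs~\cite{AB}, who built on the $3$-shift-sum problem of Belovs and Rosmanis~\cite{BR}.

\subsubsection{Polynomial and quantum bounds}

\paragraph{Polynomial upper bound.}
With blocks of size $2\ell$, degree $O(\sqrt\ell)$ suffices to read a sign. A constant-degree polynomial in the signs and in one flag bit per sheet selects $s$. A sheet consisting of $q$ Hadamard codewords is then decoded in degree $2q$. For $\ell\approx q^2$ the total degree is $O(q)$.

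\paragraph{Quantum lower bound.}
A sheet holds only about $q\log N$ bits. So the data from which the marks are generated can only be $2k$-wise independent for $k\approx q\log N/\log q$, and yet it must withstand about $kq$ quantum queries. Zhandry's lemma~\cite{Zha12} guarantees only $k$ queries. The equality-query lemma of~\cite[Section~2.4]{AGM} goes much further, with error $\binom Tk(2/\ell)^k$ after $T$ queries, but it is an induction on classical decision trees. We prove a quantum version, Lemma~\ref{lem:indep}, with error of order
\[
\binom Tk\left(\frac2{\sqrt\ell}\right)^k.
\]
The difficulty is that an approximation that is good on average under full independence may be bad on the tiny support of a $2k$-wise independent distribution. We therefore truncate the state to degree below $k$ after \emph{every} query. Each discarded piece has degree $k$, so its mean squared norm is the same under both distributions. Unitarity lets us add up these errors pointwise.

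\subsection{Other results}

We prove that approximate degree has its own Booleanization theorem (Proposition~\ref{prop:bool}), so Definition~\ref{def:deg} agrees up to constants with the usual notion for Boolean functions. We also determine all joint growth rates of the three measures when $\log N=d^{o(1)}$. One can have $\Q=d^{\alpha+o(1)}$ and $\R=d^{\beta+o(1)}$ exactly when $\alpha\ge1$ and $2\alpha-1\le\beta\le3$ (Theorem~\ref{thm:region}).

\paragraph{AI statement.} This paper, including its proofs, was produced by an AI model.

\section{Optimal polynomial-quantum separation}

We use phase queries $O_z\ket{a,w}=(-1)^{z_a}\ket{a,w}$, with a dummy index whose bit is always $0$. This is equivalent to the usual membership oracle. A $T$-query algorithm has an input-independent initial state $\psi_0$ and states $\psi_{t+1}=U_{t+1}O_z\psi_t$, and it ends with a projective measurement of $\psi_T$. For a random vector $f$ we write $\|f\|_2=(\E\|f\|^2)^{1/2}$.

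\subsection{The concept class}

Fix integers $k\ge2$ and $q\ge1$, and a power of two $\ell$ with $1\le\ell\le k^2$. Put
\[
\nu=\lceil11\log k\rceil,\qquad n=2^\nu,\qquad b=\lceil2k\nu/q\rceil.
\]
Let $\F$ be the field with $n$ elements, fix distinct $\omega_1,\omega_2,\omega_3\in\F$, and let $V=[3]\times\F$. The \emph{line} with slope $s$ and intercept $i$ is
\[
L_{s,i}=\{(j,\,i+\omega_js):j\in[3]\}\subseteq V.
\]
For each $s$, the $n$ lines of slope $s$ partition $V$. Two distinct points of $V$ share a line for at most one slope. Given signs $r_{s,i}\in\{\pm1\}$, define
\[
f_s(x)=\frac1n\sum_{i\in\F}r_{s,i}\prod_{v\in L_{s,i}}x_v\qquad(x\in\mathbb R^V).
\]
We fix signs satisfying Fact~\ref{fact:signs} below. This is the only nonexplicit choice in the construction.

Let $\Omega=[\ell]^3\times\{\pm1\}^2$. Its size is a power of two and is at most $4k^6\le n$. We may therefore fix a map $\mathsf{lab}:\F\to\Omega$ whose fibers have equal size.

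\begin{defi}\label{def:class}
The class $\Cc_{k,\ell,q}$ has a concept $c_{s,P}$ for each $s\in\F$ and each $P\in\F[X]$ of degree less than $2k$.

\smallskip\noindent\textbf{Block part.}
Each $v\in V$ has a block of $2\ell$ coordinates $(v,a,\sigma)$, with address $a\in[\ell]$ and sign $\sigma\in\{\pm1\}$. For $i\in\F$, write
\[
\mathsf{lab}(P(i))=(a_1,a_2,a_3,\sigma_1,\sigma_2),\qquad \sigma_3=r_{s,i}\sigma_1\sigma_2.
\]
In the block of $v=(j,i+\omega_js)$, the concept is $1$ at $(v,a_j,\sigma_j)$ and $0$ elsewhere. Set $x_v=\sigma_j$. We call $x\in\{\pm1\}^V$ the \emph{sign string} of the concept.

\smallskip\noindent\textbf{Cheat sheet part.}
Pad the $2k\nu$ coefficient bits of $P$ with zeros and split them into $w_1(P),\dots,w_q(P)\in\F_2^b$. Each $u\in\F$ has a sheet, consisting of a flag coordinate and coordinates $(u,j,y)$ for $j\in[q]$ and $y\in\F_2^b$. Sheets with $u\ne s$ are zero. On sheet $s$ the flag is $1$, and the value at $(s,j,y)$ is $\langle y,w_j(P)\rangle$.
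\end{defi}

The sign string of $c_{s,P}$ satisfies $f_s(x)=1$. The sheets determine $(s,P)$, so the class has $n^{2k+1}$ concepts. The number of coordinates is $n(6\ell+1+q2^b)$.

\subsubsection{Useful facts}

\begin{fact}\label{fact:signs}
There are signs $r_{s,i}$ such that $\sum_{s\in\F}f_s(x)^2\le10$ for every $x\in[-1,1]^V$.
\end{fact}

\begin{proof}
Choose the signs independently and uniformly, and fix $x\in\{\pm1\}^V$. The variables $Z_s=nf_s(x)$ are independent, and each is a sum of $n$ independent uniform signs. For a standard Gaussian $g$,
\[
\E e^{Z_s^2/(4n)}=\E e^{gZ_s/\sqrt{2n}}\le\E e^{g^2/4}=\sqrt2.
\]
By Markov's inequality, $\sum_sf_s(x)^2>10$ has probability at most $2^{n/2}e^{-5n/2}$. This is less than $8^{-n}$, so one choice of signs works for all $x\in\{\pm1\}^V$. The vector $(f_s(x))_s$ is multilinear in $x$, so on $[-1,1]^V$ it is a convex combination of its values at the vertices.
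\end{proof}

\begin{fact}\label{fact:cheb}
For every $M\ge1$ there is a polynomial $\varphi_M$ of degree $O(\sqrt M)$ with $\varphi_M(0)=0$, $\varphi_M(1)=1$ and $\varphi_M([0,M])\subseteq[0,1]$.
\end{fact}

\begin{proof}
Let $g=\lceil\pi\sqrt M/2\rceil$ and $\kappa=1-\cos(\pi/g)$, so that $\kappa\le\pi^2/(2g^2)\le2/M$. With $T_g$ the Chebyshev polynomial, take $\varphi_M(w)=(1-T_g(1-\kappa w))/2$.
\end{proof}

\subsection{Polynomial and adversary upper bounds}

\begin{theorem}\label{thm:degree}
We have $\adeg(\Cc_{k,\ell,q})=O(\sqrt\ell+q)$, witnessed by polynomials with $p_c(c)=1$.
\end{theorem}

\begin{proof}
Let $z$ be an arbitrary Boolean string on the domain. Define
\[
X_v=\varphi_\ell\Big(\sum_{a}z_{v,a,+1}\Big)-\varphi_\ell\Big(\sum_{a}z_{v,a,-1}\Big),\qquad
W_u=z_{\mathrm{flag}(u)}\,f_u(X)^2,\qquad W=\sum_{u\in\F}W_u.
\]
These polynomials have degree $O(\sqrt\ell)$. Each $X_v$ lies in $[-1,1]$, so $W_u\ge0$ and $W\le10$ by Fact~\ref{fact:signs}. Next define
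\[
B_{s,P}=\prod_{j=1}^q\Big(2^{-b}\sum_{y\in\F_2^b}(1-2z_{s,j,y})(-1)^{\langle y,w_j(P)\rangle}\Big)^2.
\]
This is the probability that $q$ runs of Bernstein--Vazirani~\cite{BV} on sheet $s$ return $P$. It has degree at most $2q$, and Parseval's identity gives $\sum_PB_{s,P}\le1$.

The function $h(w)=\varphi_{10}(w)/w$ is a polynomial of constant degree that is nonnegative on $[0,10]$. Set
\[
p_{s,P}=h(W)\,W_s\,B_{s,P}.
\]
Then $p_{s,P}\ge0$ and $\sum_{s,P}p_{s,P}\le h(W)W=\varphi_{10}(W)\le1$. If $z=c_{s,P}$, then $X$ is its sign string and only flag $s$ is set. Hence $W=W_s=1$ and $B_{s,P}=1$, which gives $p_{s,P}=1$.
\end{proof}

We use the minimax form of the positive adversary bound~\cite{SS}. If nonnegative weights $w(c,a)$ satisfy
\begin{equation}\label{eq:mm}
\sum_{a:\,c_a\ne c'_a}\sqrt{w(c,a)w(c',a)}\ge1\qquad\text{for all distinct }c,c'\in\Cc,
\end{equation}
then $\Adv(\Cc)\le\max_c\sum_aw(c,a)$.

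\begin{proposition}\label{prop:adv}
We have $\Adv(\Cc_{k,\ell,q})\le2q+40+18\sqrt\ell$.
\end{proposition}

\begin{proof}
Let $c$ have slope $s$ and sign string $x$. Give weight $2^{1-b}$ to each coordinate $(s,j,y)$. Give weight $1$ to the flag of each $u$ with $f_u(x)\ge1/2$. By Fact~\ref{fact:signs} there are at most $40$ such flags. In every block, give weight $2\sqrt\ell/n$ to the marked coordinate and $2/(n\sqrt\ell)$ to the others. All remaining weights are zero, and the total is at most the stated bound.

Let $c'\ne c$ have slope $s'$. If $s'=s$, the two concepts differ on half of some row of sheet $s$, which gives~\eqref{eq:mm}. If $s'\ne s$ and $f_{s'}(x)\ge1/2$, the flag of $s'$ gives~\eqref{eq:mm}. Otherwise $x$ has the wrong product on more than $n/4$ lines of slope $s'$. The concepts then differ in more than $n/4$ blocks, and each of these contributes $4/n$.
\end{proof}

\subsection{Quantum lower bound}

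\begin{theorem}\label{thm:quantum}
There is an absolute constant $k_0$ such that $\Q(\Cc_{k,\ell,q})\ge k\sqrt\ell/11$ whenever $k\ge k_0$.
\end{theorem}

Choose $s$ and $P$ independently and uniformly, and fix a query budget $T$. We pass through three experiments.
\begin{enumerate}
\item In Hybrid 1, all sheets, including their flags, are replaced by zeros.
\item In Hybrid 2, the labels $\mathsf{lab}(P(i))$ are also replaced by independent uniform elements of $\Omega$.
\item In Hybrid 3, the algorithm has direct query access to the sign string of Hybrid 2.
\end{enumerate}
Let $\delta_j$ be the supremum, over algorithms making at most $T$ queries, of the probability of outputting $s$ in Hybrid $j$.

\subsubsection{Hybrid 1}

\begin{lemma}\label{lem:sheet}
A $T$-query learner identifies $c_{s,P}$ with probability at most $(2T+1)^2\delta_1$.
\end{lemma}

\begin{proof}
This is the hybrid argument of~\cite{BBBV}. Let $\psi_t$ and $\psi'_t$ be the learner's states in the real experiment and in Hybrid 1. Let $\Sigma_s$ project onto query indices in sheet $s$. The two oracles agree outside that sheet, so
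\[
\|\psi_T-\psi'_T\|_2\le2\sum_{t<T}\|\Sigma_s\psi'_t\|_2.
\]
One way to guess $s$ in Hybrid 1 is to measure the query index of $\psi'_t$ and output its sheet. Hence $\|\Sigma_s\psi'_t\|_2\le\sqrt{\delta_1}$. Similarly, if $\Lambda_s$ projects onto outputs with slope $s$, then $\|\Lambda_s\psi'_T\|_2\le\sqrt{\delta_1}$. It follows that $\|\Lambda_s\psi_T\|_2\le(2T+1)\sqrt{\delta_1}$.
\end{proof}

\subsubsection{Hybrid 2}

The next lemma is the main step. The recurrence~\eqref{eq:rec} in its proof is of the kind used in compressed-oracle bounds for finding many marked items~\cite{Zha19,HM}. What we add is the transfer to bounded independence.

\begin{lemma}\label{lem:indep}
Let $Y=(Y_1,\dots,Y_m)$ have independent coordinates with finite supports. Suppose every set of at most $2k$ coordinates of $Y'$ has the same joint distribution as in $Y$. Let $z(y)$ be a Boolean string in which each bit $z_a(y)$ depends on at most one coordinate of $y$ and satisfies $\E z_a(Y)\le1/\ell$. If a $T$-query quantum algorithm accepts $z(Y)$ with probability $p$ and $z(Y')$ with probability $p'$, then
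\[
\big|\sqrt p-\sqrt{p'}\big|\le2\eta,\qquad\text{where }\ \eta=\binom Tk\left(\frac2{\sqrt\ell}\right)^k.
\]
\end{lemma}

\begin{proof}
Put $\theta=2/\sqrt\ell$. We work with vector-valued functions on the product of the supports of the $Y_i$, which contains the support of $Y'$. Until the last step, norms and orthogonality refer to $Y$.

Every such function has an orthogonal (Efron--Stein) decomposition $f=\sum_{S\subseteq[m]}f_S$. Here $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Let $\Pi_j$ project onto the terms with $|S|=j$, and define $\Pi_{<j}$ and $\Pi_{\ge j}$ accordingly. These projections commute with input-independent unitaries. The oracle acts unitarily on functions by $(Of)(y)=O_{z(y)}f(y)$.

\smallskip\noindent\emph{Step 1: one query.} We claim that
\begin{equation}\label{eq:raise}
\Pi_{\ge j+2}\,O\,\Pi_j=0\qquad\text{and}\qquad\|\Pi_{j+1}\,O\,\Pi_j\|\le\theta.
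\end{equation}
All these operators preserve the query index, so fix an index $a$ and let $z_a$ be a function of $y_i$. On this index, $O$ is multiplication by $1-2z_a$. Let $f=\Pi_jf$. If $i\in S$, then $(1-2z_a)f_S$ has components only at $S$ and $S\setminus\{i\}$. For the sum $g$ of the terms with $i\notin S$,
\[
(1-2z_a)g=(1-2\E z_a)\,g-2(z_a-\E z_a)\,g.
\]
The first summand is at level $j$. The second is at level $j+1$, and by independence its norm is $2\sqrt{\operatorname{Var}z_a}\,\|g\|_2\le\theta\|f\|_2$. This proves~\eqref{eq:raise}.

\smallskip\noindent\emph{Step 2: the truncated run.} Define
\[
\phi_0=\psi_0,\qquad e_t=\Pi_{\ge k}O\phi_t,\qquad\phi_{t+1}=U_{t+1}(O\phi_t-e_t).
\]
Then $\phi_t=\Pi_{<k}\phi_t$ and $\|\phi_t\|_2\le1$. Let $A_{t,j}=\|\Pi_{\ge j}\phi_t\|_2$. For $j\ge1$ we have $A_{0,j}=0$, and~\eqref{eq:raise} gives
\begin{equation}\label{eq:rec}
A_{t+1,j}\le\|\Pi_{\ge j}O\phi_t\|_2\le\|O\Pi_{\ge j}\phi_t\|_2+\|\Pi_jO\Pi_{j-1}\phi_t\|_2\le A_{t,j}+\theta A_{t,j-1}.
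\end{equation}
By induction, $A_{t,j}\le\binom tj\theta^j$. By~\eqref{eq:raise} again, $e_t=\Pi_kO\Pi_{k-1}\phi_t$. Therefore
\begin{equation}\label{eq:discard}
\sum_{t<T}\|e_t\|_2\le\theta^k\sum_{t<T}\binom t{k-1}=\eta.
\end{equation}

\smallskip\noindent\emph{Step 3: changing the distribution.} The true states satisfy
\[
\psi_{t+1}-\phi_{t+1}=U_{t+1}\big(O(\psi_t-\phi_t)+e_t\big).
\]
Since $O_{z(y)}$ is unitary for each individual $y$, we get
\begin{equation}\label{eq:pointwise}
\|\psi_T(y)-\phi_T(y)\|\le\sum_{t<T}\|e_t(y)\|\qquad\text{for every }y.
\end{equation}
The function $e_t$ lies at level $k$, so $\|e_t(y)\|^2$ is a sum of functions of at most $2k$ coordinates each. Its expectation is thus the same under $Y'$ and $Y$. By~\eqref{eq:discard} and~\eqref{eq:pointwise}, $\|\psi_T-\phi_T\|_2\le\eta$ under both distributions.

Let $\Lambda$ be the accepting projector. The function $\|\Lambda\phi_T(y)\|^2$ is also a sum of functions of at most $2k$ coordinates each, so $\|\Lambda\phi_T\|_2$ has the same value under both distributions. Both $\sqrt p$ and $\sqrt{p'}$ are within $\eta$ of this value.
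\end{proof}

The threshold $T=\Theta(k\sqrt\ell)$ is optimal. Take $2k+1$ uniform elements of $\mathbb Z_\ell$ conditioned to have sum zero, with $\ell\ge2$. They are $2k$-wise independent, and $2k+1$ Grover searches with equality queries reveal their sum.

\begin{lemma}\label{lem:replace}
With $\eta$ as in Lemma~\ref{lem:indep}, $\sqrt{\delta_1}\le\sqrt{\delta_2}+2\eta$.
\end{lemma}

\begin{proof}
Fix an algorithm and a slope $s$. By interpolation, the labels $Y'_i=\mathsf{lab}(P(i))$ are $2k$-wise independent and uniform in $\Omega$. Each block bit depends only on the label of the line through its block, and it equals $1$ with probability $1/(2\ell)$. The sheet bits are zero. So Lemma~\ref{lem:indep} applies to the event that the output is $s$. Now take the root mean square over $s$ and use the triangle inequality.
\end{proof}

\subsubsection{Hybrid 3}

Given $s$, the sign string in Hybrid 2 is uniform subject to $\prod_{v\in L_{s,i}}x_v=r_{s,i}$ for all $i$. Call this distribution $\mu_s$. A query in Hybrid 3 multiplies $\ket{v,w}$ by $x_v$.

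In Hybrid 2, the marked addresses of the blocks are uniform and independent of each other and of $(s,x)$. An algorithm in Hybrid 3 can sample them itself. The phase of a query $(v,a,\sigma)$ is then $-\sigma x_v$ if $a$ is the sampled address of $v$, and $1$ otherwise. This costs one query to $x$, so
\begin{equation}\label{eq:23}
\delta_2\le\delta_3.
\end{equation}
Lower bounds of order $n^{1/3}$ for hidden triples of this type go back to~\cite{BR,AB}. We need a bound at small success probability, and we prove it directly.

\begin{lemma}\label{lem:lines}
For any choice of the signs $r_{s,i}$, we have $\sqrt{\delta_3}\le(1+2T^{3/2})/\sqrt n$.
\end{lemma}

\begin{proof}
Write $\chi_S(x)=\prod_{v\in S}x_v$. As a function on all of $\{\pm1\}^V$, the state after $t$ queries has an expansion
\[
\psi_t(x)=\sum_{|S|\le t}\chi_S(x)\,\alpha_{t,S},\qquad\sum_S\|\alpha_{t,S}\|^2=1,
\]
whose coefficients do not depend on $s$. Call $S$ \emph{free} for $s$ if it has at most one point on each line of slope $s$. The symmetric difference of two distinct free sets meets some line in one or two points. Under $\mu_s$, different lines are independent and any two signs on a line are independent and uniform. Hence the characters of free sets are orthonormal under $\mu_s$.

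Let $G_s$ delete from a Fourier expansion all terms that are not free for $s$. It fixes $\psi_0$ and commutes with each $U_t$. Thus
\[
\psi_{t+1}-G_s\psi_{t+1}=U_{t+1}\big(O(\psi_t-G_s\psi_t)+(OG_s-G_sO)\psi_t\big).
\]
Taking norms over uniform $s$ and $x\sim\mu_s$, we obtain
\[
\|\psi_T-G_s\psi_T\|_2\le\sum_{t<T}\|(OG_s-G_sO)\psi_t\|_2.
\]
Let $\alpha_{t,S,v}$ be the part of $\alpha_{t,S}$ with query index $v$, and put $S^v=S\triangle\{v\}$. The vector $(OG_s-G_sO)\psi_t$ vanishes at the dummy index. At index $v$ it equals
\[
x_v\sum_{\substack{S\text{ free}\\S^v\text{ not free}}}\chi_S\,\alpha_{t,S,v}
\;-\sum_{\substack{S\text{ not free}\\S^v\text{ free}}}\chi_{S^v}\,\alpha_{t,S,v}.
\]
Within each sum, the characters belong to distinct free sets and so are orthonormal. A pair $(S,v)$ occurs only if $v$ shares a line of slope $s$ with another point of $S$, which happens for at most $t$ of the $n$ slopes. After summing over $v$ and averaging over $s$, each of the two parts therefore has squared norm at most $t/n$. This gives $\|\psi_T-G_s\psi_T\|_2\le2T^{3/2}/\sqrt n$.

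Finally, let $\Lambda_s$ project onto the output $s$. Orthonormality gives
\[
\|\Lambda_sG_s\psi_T\|_2^2=\frac1n\sum_s\ \sum_{S\text{ free for }s}\|\Lambda_s\alpha_{T,S}\|^2\le\frac1n\sum_S\|\alpha_{T,S}\|^2=\frac1n.
\]
The lemma follows from the triangle inequality.
\end{proof}

\subsubsection{Putting the hybrids together}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
Take $T=\lfloor k\sqrt\ell/11\rfloor$, so that $T\le k^2$. Then $\eta\le(2eT/(k\sqrt\ell))^k\le2^{-k}$. By Lemmas~\ref{lem:sheet}, \ref{lem:replace} and~\ref{lem:lines}, together with~\eqref{eq:23} and $n\ge k^{11}$, every $T$-query learner satisfies
\[
\sqrt{\Pr[\text{success}]}\le(2T+1)\left(2^{1-k}+\frac{1+2T^{3/2}}{\sqrt n}\right)\le3k^2\big(2^{1-k}+3k^{-5/2}\big).
\]
The right side depends only on $k$ and tends to zero. For large $k$ we conclude that $\Q(\Cc_{k,\ell,q})\ge T+1$.
\end{proof}

\subsection{Putting it all together}

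The proof below also uses the general bounds of Section~\ref{sec:upper}, which do not depend on our construction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=\log(q\log N)$. Choose $K$ so large that $q\ge2$ and $N\ge q^K$ imply $\log N\ge\max\{120,48k_0\}\lambda$. Let $\ell$ be the largest power of two not exceeding $q^2$, and let
\[
k=\left\lfloor\frac{q\log N}{48\lambda}\right\rfloor.
\]
Then $k\ge\max\{q,k_0\}$, and in particular $\ell\le k^2$. Also $\nu\le12\lambda$, which gives $n\le N^{1/10}$ and $2^b\le2\sqrt N$. Since $q\le N^{1/120}$, the class $\Cc_{k,\ell,q}$ has at most $n(6q^2+1+2q\sqrt N)\le N$ coordinates. Let $\Cc$ be this class, padded with zeros to length $N$.

Theorem~\ref{thm:degree} and Proposition~\ref{prop:adv} bound $\adeg(\Cc)$ and $\Adv(\Cc)$ by $O(q)$. Theorem~\ref{thm:quantum} gives $\Q(\Cc)=\Omega(kq)=\Omega(q^2\log N/\lambda)$. Moreover,
\[
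H:=\log|\Cc|=(2k+1)\nu=\Theta(q\log N),
\]
so Lemma~\ref{lem:count} gives $\adeg(\Cc)=\Omega(q)$.

Now suppose $N\le2^q$. Then $\lambda\le2\log q$, so $\Q(\Cc)=\Omega(qH/\log q)$. We may assume that $q$ is large, since this excludes only finitely many pairs $(q,N)$. Lemma~\ref{lem:tree} with $\rho=\sqrt q$ yields
\[
\frac{qH}{\log q}=O\!\left(\sqrt q\,H+\sqrt{\frac{\R(\Cc)H}{\log q}}\right).
\]
The first term on the right is negligible, so $\R(\Cc)=\Omega(q^2H/\log q)$. Theorem~\ref{thm:upper} supplies the matching upper bounds on $\Q(\Cc)$ and $\R(\Cc)$.
\end{proof}

\section{Optimal simulations from polynomials}\label{sec:upper}

\subsection{Counting and splitting}

The first lemma is the dimension argument of Servedio and Gortler~\cite{SG}.

\begin{lemma}\label{lem:count}
If $d=\adeg(\Cc)$, then $|\Cc|\le(N+1)^d$.
\end{lemma}

\begin{proof}
In each column $c'$ of the matrix $(p_c(c'))$, the diagonal entry is at least $2/3$ and the other entries are nonnegative with sum at most $1/3$. The matrix is therefore invertible, and the $p_c$ are linearly independent functions on the cube. The functions of degree at most $d$ form a space of dimension at most $(N+1)^d$.
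\end{proof}

For a distribution $\mu$ on $\Cc$, put $\gamma(\mu)=\max_i\min_{e\in\zone}\Pr_{c\sim\mu}[c_i=e]$. The next proof adapts the argument by which Anshu, Ben-David and Kundu~\cite{AnBK} bound fractional block sensitivity by approximate degree.

\begin{lemma}\label{lem:split}
If $d=\adeg(\Cc)$ and $\mu(c)\le1/2$ for every $c$, then $\gamma(\mu)=\Omega(1/d^2)$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma(\mu)$, which is positive. After complementing coordinates, we may assume that $\Pr_\mu[c_i=1]\le\gamma$ for every $i$. Adding concepts one at a time until their mass reaches $1/4$ splits $\Cc$ into two parts of mass at least $1/4$ each. For one of these parts $\mathcal P$, the polynomial $p=\sum_{c\in\mathcal P}p_c$ has $p(0)\le1/2$. It is at least $2/3$ on $\mathcal P$. Take $p$ multilinear, so that it maps $[0,1]^N$ into $[0,1]$.

Approximate $\mu$ conditioned on $\mathcal P$ by a rational distribution. This gives a list $c^1,\dots,c^m\in\mathcal P$, with repetitions and with $m\ge1/\gamma$, in which each coordinate equals $1$ at most $M=8\gamma m$ times. For $y\in\zone^m$, define
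\[
F(y)=p\Big(\varphi_M\Big(\sum_jy_jc^j_1\Big),\dots,\varphi_M\Big(\sum_jy_jc^j_N\Big)\Big).
\]
Then $F$ takes values in $[0,1]$, is at most $1/2$ at the origin, and is at least $2/3$ at every string of weight one. Any such polynomial has degree $\Omega(\sqrt m)$~\cite{NS}. By Fact~\ref{fact:cheb}, $\deg F=O(d\sqrt{\gamma m})$. Hence $d\sqrt\gamma=\Omega(1)$.
\end{proof}

\subsection{From randomized to quantum learners}

We combine the halving approach of Kothari~\cite{Kot} with the quantum speedup of decision trees due to Lin and Lin~\cite{LL}, in the weighted form of Beigi and Taghavi~\cite{BT}.

\begin{lemma}\label{lem:tree}
Let $H=\log|\Cc|$. For every $\rho\ge2$,
\[
\Q(\Cc)=O\!\left(\rho H+\sqrt{\frac{\R(\Cc)\,H}{\log\rho}}\right).
\]
\end{lemma}

\begin{proof}
Take a randomized learner with error $1/10$ and $R=O(\R(\Cc))$ queries, and fix its random bits. We insert extra queries while keeping track of the set $\mathcal S$ of consistent concepts. As long as some coordinate takes each of its two values on at least $|\mathcal S|/\rho$ members of $\mathcal S$, query such a coordinate. When there is none, let the learner take its next step.

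An extra query multiplies $|\mathcal S|$ by at most $1-1/\rho$, so the path of a concept contains at most $\rho H$ of them. At each of the learner's own queries, one answer is given by fewer than $|\mathcal S|/\rho$ members of $\mathcal S$. Call it rare. The path of a concept contains at most $G=H/\log\rho$ rare answers.

Let $\tau=\sqrt{G/R}$. At a node $v$ of the new tree, define weights $w_{v,0},w_{v,1}$ as follows. At an extra query both are $1$. At any other query, the rare answer has weight $1/\tau$ and the other answer has weight $\tau$. Put
\[
u_{c,i}=\sum_v\sqrt{w_{v,c_i}}\,\ket v,
\]
where $v$ ranges over the nodes on the path of $c$ that query $i$. Two concepts answer differently at a common node only where their paths separate, and $w_{v,0}w_{v,1}=1$. Hence
\[
\sum_{i:\,c_i\ne c'_i}\langle u_{c,i},u_{c',i}\rangle=\mathbf 1[c\text{ and }c'\text{ reach different leaves}].
\]
Given vectors with this property, the dual of the general adversary bound~\cite{LMRSS} yields a quantum algorithm that finds the leaf with error $1/10$ using $O(\max_c\sum_i\|u_{c,i}\|^2)$ queries. Here
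\[
\sum_i\|u_{c,i}\|^2\le\rho H+\tau R+G/\tau=\rho H+2\sqrt{RG}.
\]
The leaf determines the learner's output. Sampling the random bits and then finding the leaf identifies the concept with error at most $1/5$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:count} gives $H=\log|\Cc|=O(d\log N)$. Apply Lemma~\ref{lem:split} to the uniform distribution on the consistent concepts. While at least two remain, some query removes an $\Omega(1/d^2)$ fraction of them whatever its answer. Thus $\D(\Cc)=O(d^2H)$.

The fractional splitting parameter $\mathrm f\gamma(\Cc)$ of~\cite{AGM} is the minimum of $\gamma(\mu)$ over distributions with no atom heavier than $1/2$. It is shown in~\cite[Section~4.2]{AGM} that
\[
\R(\Cc)=O\!\left(\frac{H}{\mathrm f\gamma(\Cc)\log(1+1/\mathrm f\gamma(\Cc))}\right).
\]
Lemma~\ref{lem:split} says that $1/\mathrm f\gamma(\Cc)=O(d^2)$, so $\R(\Cc)=O(d^2H/\log2d)$. Lemma~\ref{lem:tree} with $\rho=2\sqrt d$ then gives $\Q(\Cc)=O(dH/\log2d)$.
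\end{proof}

\section{Further results}

\subsection{Booleanization of approximate degree}

Let $\adeg_{\rm bool}(\Cc)$ be the least $d$ such that every function $\Cc\to\zone$ is approximated within $1/3$ by a polynomial of degree at most $d$ that maps $\zone^N$ into $[0,1]$. The following is the polynomial analogue of the quantum Booleanization theorem of~\cite{AGM}.

\begin{proposition}\label{prop:bool}
Every concept class satisfies $\adeg(\Cc)=\Theta(\adeg_{\rm bool}(\Cc))$.
\end{proposition}

\begin{proof}
The polynomial $\sum_{c\in\mathcal P}p_c$ approximates the indicator of $\mathcal P$, so $\adeg_{\rm bool}(\Cc)\le\adeg(\Cc)$.

For the converse, compose each approximating polynomial with a fixed amplification polynomial and rescale. For every $\xi\in\{\pm1\}^\Cc$ this gives $g_\xi$ of degree $O(\adeg_{\rm bool}(\Cc))$ with $|g_\xi|\le1$ on the cube and $\xi_cg_\xi(c)\ge0.9$ for all $c\in\Cc$. Set $p_c(z)=(\E_\xi[\xi_cg_\xi(z)])^2$, where $\xi$ is uniform. Then $p_c\ge0$ and $p_c(c)\ge0.81$. Bessel's inequality gives $\sum_cp_c(z)\le\E_\xi[g_\xi(z)^2]\le1$.
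\end{proof}

\subsection{Joint growth rates}

\begin{theorem}\label{thm:region}
Fix real numbers $\alpha,\beta$. There is a sequence of classes with $d=\adeg(\Cc)\to\infty$, $\log N=d^{o(1)}$, $\Q(\Cc)=d^{\alpha+o(1)}$ and $\R(\Cc)=d^{\beta+o(1)}$ if and only if $\alpha\ge1$ and $2\alpha-1\le\beta\le3$.
\end{theorem}

\begin{proof}
We have $\alpha\ge1$ because $d\le2\Q(\Cc)$, and $\beta\le3$ by Theorem~\ref{thm:upper}. Counting leaves shows that $\log|\Cc|=O(\R(\Cc))$, so Lemma~\ref{lem:tree} with $\rho=2$ gives
\begin{equation}\label{eq:geo}
\Q(\Cc)^2=O(\R(\Cc)\log|\Cc|).
\end{equation}
Together with Lemma~\ref{lem:count}, this implies $2\alpha\le\beta+1$.

Conversely, suppose the inequalities hold. Then $1\le\alpha\le2$. Let $k\to\infty$, let $\ell$ be the largest power of two not exceeding $k^{2\alpha-2}$, and put $\Cc'=\Cc_{k,\ell,k}$. This class has $k^{O(1)}$ coordinates and $\log|\Cc'|=\Theta(k\log k)$. It has exact polynomials of degree $O(k)$ by Theorem~\ref{thm:degree}, and $\Q(\Cc')=\Omega(k^\alpha)$ by Theorem~\ref{thm:quantum}.

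We claim that $\D(\Cc')=O(\ell k\log k)$. By random sampling and a union bound over pairs, some set of $O(\log|\Cc'|)$ blocks distinguishes every two concepts whose sign strings differ in more than $n/4$ places. Read these blocks, and let $x'$ be the sign string of any consistent concept. The true slope $s$ satisfies $f_s(x')\ge1/2$, which leaves at most $40$ candidates by Fact~\ref{fact:signs}. Query their flags to find $s$. Then read the $2k\nu$ coefficient bits from sheet $s$ at the unit vectors $y$. This proves the claim, and~\eqref{eq:geo} now gives $\Q(\Cc')=O(k^\alpha\log k)$.

Let $\Cc''$ be the class of~\cite[Section~2]{AGM} with parameter $t=\Theta(k^{\beta/3})$. It has $t^{O(1)}$ coordinates, $\Q(\Cc'')=\Theta(t)=O(k)$ and $\R(\Cc'')=\Theta(t^3)$. Let $\Cc=\Cc'\times\Cc''$ consist of all concatenations. Multiplying the polynomials for the two factors gives $\adeg(\Cc)=O(k)$, and Lemma~\ref{lem:count} gives $\adeg(\Cc)=\Omega(k)$. For each of $\Q$ and $\R$, the complexity of the product is within a constant factor of the larger complexity of a factor. Hence $\Q(\Cc)=k^{\alpha+o(1)}$ and, since $\beta\ge2\alpha-1$, also $\R(\Cc)=k^{\beta+o(1)}$.
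\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABK} S.~Aaronson, S.~Ben-David and R.~Kothari. Separations in query complexity using cheat sheets. STOC 2016.

\bibitem{ABKRT} S.~Aaronson, S.~Ben-David, R.~Kothari, S.~Rao and A.~Tal. Degree vs.\ approximate degree and quantum implications of Huang's sensitivity theorem. STOC 2021.

\bibitem{Amb} A.~Ambainis. Polynomial degree vs.\ quantum query complexity. \emph{J.\ Comput.\ Syst.\ Sci.} 72(2), 2006.

\bibitem{AB} A.~Ambainis and A.~Belovs. An exponential separation between quantum query complexity and the polynomial degree. CCC 2023.

\bibitem{AnBK} A.~Anshu, S.~Ben-David and S.~Kundu. On query-to-communication lifting for adversary bounds. CCC 2021.

\bibitem{ACLPW} S.~Arunachalam, S.~Chakraborty, T.~Lee, M.~Paraashar and R.~de~Wolf. Two new results about quantum exact learning. \emph{Quantum} 5, 2021.

\bibitem{AGM} S.~Arunachalam, A.~S.~Gilani and N.~S.~Mande. Optimal quantum-classical separations for exact learning. arXiv:2609.38073, 2026.

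\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{J.\ ACM} 48(4), 2001.

\bibitem{BT} S.~Beigi and L.~Taghavi. Quantum speedup based on classical decision trees. \emph{Quantum} 4, 2020.

\bibitem{BR} A.~Belovs and A.~Rosmanis. Quantum lower bounds for tripartite versions of the hidden shift and the set equality problems. TQC 2018.

\bibitem{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J.\ Comput.} 26(5), 1997.

\bibitem{BV} E.~Bernstein and U.~Vazirani. Quantum complexity theory. \emph{SIAM J.\ Comput.} 26(5), 1997.

\bibitem{HM} Y.~Hamoudi and F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. TQC 2021.

\bibitem{Kot} R.~Kothari. An optimal quantum algorithm for the oracle identification problem. STACS 2014.

\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~Reichardt, R.~\v{S}palek and M.~Szegedy. Quantum query complexity of state conversion. FOCS 2011.

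\bibitem{LL} C.~Y.-Y.~Lin and H.-H.~Lin. Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester. \emph{Theory of Computing} 12, 2016.

\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4, 1994.

\bibitem{SG} R.~Servedio and S.~Gortler. Equivalences and separations between quantum and classical learnability. \emph{SIAM J.\ Comput.} 33(5), 2004.

\bibitem{SS} R.~\v{S}palek and M.~Szegedy. All quantum adversary methods are equivalent. \emph{Theory of Computing} 2, 2006.

\bibitem{Zha12} M.~Zhandry. Secure identity-based encryption in the quantum random oracle model. CRYPTO 2012.

\bibitem{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.

\end{thebibliography}
\end{document}
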